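# Subspace-Constrained Quadratic Matrix Factorization in Polynomial Time: A Cumulant Identity and Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-constrained quadratic matrix factorization describes data by a $d$-dimensional tangent space, an $s$-dimensional normal subspace and a curvature tensor. We prove that, with Gaussian latent coordinates and Gaussian noise of fixed size, this model can be learned in polynomial time for every $s$ and every curvature tensor. No initialization or small-curvature assumption is needed. The reason is an identity: after standardization, the tangent space is the kernel of the kurtosis matrix minus the Gram matrix of the skewness tensor, and every other eigenvalue is at least $2$. The identity also determines $d$ and $s$. A convex refinement needs only $\widetilde O(d^2)$ samples, plus a term linear in the ambient dimension, provided that no tangent direction carries a disproportionate share of the curvature. This condition holds for most tensors at every $s$, and for all tensors when $s$ is a constant fraction of $d^2$. Order $d^2$ samples are necessary. A second convex program recovers the tangent space of every model from $\widetilde O(d(d+s)+D)$ samples in $\mathbb R^D$.

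## 1. Introduction

Linear matrix factorization is useful largely because one singular value decomposition solves it. Zhai and Li [1] extended it to curved data through the model

$$x_i=f(\tau_i)+\sigma\xi_i\in\mathbb R^D,\qquad f(\tau)=c+U\tau+V\mathcal A(\tau,\tau),\qquad [U,V]^T[U,V]=I_{d+s}.\tag{1}$$

Their subspace-constrained quadratic matrix factorization (SQMF) minimizes $\sum_i\|x_i-f(\tau_i)\|^2$ by alternating steps, with conditional guarantees about stationary points. They leave open the choice of $s$ and a non-asymptotic statistical theory. Behind both lies a more basic question: can the model be recovered efficiently at all, and from how many samples?

Principal component analysis finds the span of $[U,V]$, but it need not separate $U$ from $V$ when the curvature is large. Moreover, when $s<d(d+1)/2$, the coordinates of the data span only an unknown subspace of the quadratic polynomials, which need not have any symmetry or multiplicative structure.

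We answer the question when the $\tau_i$ are independent Gaussian vectors with unknown mean and unknown nonsingular covariance, and the $\xi_i$ are independent standard Gaussian vectors. We take the $s\ge1$ symmetric slices of $\mathcal A$ to be linearly independent, so that $s$ is the true normal dimension.

Put $m=d+s$. Write $\tau$ as an affine function of $g\sim\mathcal N(0,I_d)$ and orthonormalize the quadratic forms. Regarded as a function of $g$, the map $f$ becomes

$$f(g)=\bar x+R\psi(g),\qquad \psi(g)=(g,q_1,\dots,q_s),\qquad q_j=\tfrac12\big(g^TA_jg-\operatorname{Tr}A_j\big).\tag{2}$$

Here $R\in\mathbb R^{D\times m}$ has rank $m$, the $A_j$ are symmetric, and $\operatorname{Tr}(A_jA_l)=2\delta_{jl}$. The vector $\psi$ is centered and has covariance $I_m$. In particular, if $R=[U,V]$, the covariance of the data says nothing about how the span splits into $U$ and $V$.

Our results hold for every injective $R$. We assume throughout that $\sigma$ is known and that $\sigma\le\sigma_{\min}(R)/2$. If $\sigma=0$, we work in the affine span of the data, so that $D=m$. With $\Sigma_x=RR^T+\sigma^2I$, the error of an estimate $\widehat f$ is

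$$\mathcal E(\widehat f)=\min_{O\in O(d)}\mathbb E_g\big\|\Sigma_x^{-1/2}\big(\widehat f(Og)-f(g)\big)\big\|^2 .$$

In this norm, the linear and quadratic parts of (2) have squared sizes of order $d$ and $s$. Our target is $\mathcal E(\widehat f)\le\varepsilon^2s$.

There are four results.

1. One eigendecomposition separates the tangent space from the normal space and identifies $d$ and $s$. Hence every model is learnable in polynomial time (Proposition 1, Theorem 1).
2. A localized version reduces the sample size to $\widetilde O(d^2+Dm/s)$, up to a polynomial in $1/\varepsilon$ and in an imbalance parameter $\kappa$ (Theorem 2).
3. The tangent space alone can be recovered from $\widetilde O(dm+D)$ samples, with no dependence on $\kappa$ (Theorem 3).
4. No method learns the model from $o(d^2)$ samples, even without noise (Theorem 4).

### 1.1 Related works

#### 1.1.1 Quadratic Factorization and Manifold Fitting

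Quadratic matrix factorization was introduced in [2], and the subspace constraint in [1]. Later work treats other losses [3, 4] and Riemannian optimization of the basis [5]. These are local methods for nonconvex objectives. Local polynomial estimators [6, 7] have statistical guarantees for general smooth manifolds. They use shrinking neighborhoods, so their sample sizes are exponential in $d$.

#### 1.1.2 Moment Methods

Model (2) is a form of nonlinear factor analysis [8]. The closest algorithmic result is due to Chen, Li, Li and Zhang [9]. They learn smoothed homogeneous quadratic transformations of a Gaussian by sum-of-squares programming, using roughly $d^2$ or more output coordinates and polynomially many samples. They also show that worst-case parameter learning can require exponentially many samples. We show that the separate linear term in (1) removes the need for both smoothing and many outputs. Our results do not cover their homogeneous model.

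Several ingredients have precedents. The kurtosis matrix comes from [10, 11], and the spectrum of the skewness tensor is studied in [12]. Spectral methods for finding a Gaussian subspace, such as [13], assume that it is independent of the remaining coordinates. Here those coordinates are functions of it. Contracting a moment tensor against a sample or a random vector is a device from tensor decomposition [14, 15]. The convex hull of the rank-$d$ projectors is used for subspace estimation in [16]. We have not found Proposition 1 or the two convex programs below in earlier work.

### 1.2 Paper Organization

Section 2 proves the identity and describes the algorithms. Section 3 states their guarantees and the lower bound. Section 4 gives applications, and Section 5 discusses limitations. The remaining proofs are in the Appendix.

### 1.3 Notation

For $u=(b_u,a_u)\in\mathbb R^d\times\mathbb R^s$, put $A_u=\sum_j(a_u)_jA_j$, so that $\|A_u\|_F^2=2\|a_u\|^2$. Vectors and matrices on $\mathbb R^d$ are extended by zero to $\mathbb R^m$.

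| Symbol | Description |
|---|---|
| $\mathcal U,\ P,\ P^\perp$ | The block $\mathbb R^d\times\{0\}$, its projector, and $I-P$ |
| $S$ | $\sum_jA_j^2$, which depends only on the span of the $A_j$ |
| $\lambda,\ k,\ \Lambda$ | Smallest, average and largest eigenvalue of $I_d+S$; thus $k=1+2s/d$ |
| $\kappa$ | An upper bound for $\Lambda/k$ |
| $T,\ \mathrm{cum}_4$ | Third and fourth cumulant tensors of $\psi$ |
| $L_u$ | The symmetric matrix $T(u,\cdot,\cdot)$ |

A complete basis of symmetric matrices gives $S=(d+1)I$, so $S\preceq(d+1)I$ always. Together with $\operatorname{Tr}S=2s$, this yields

$$\Lambda\le3\min(d,s),\qquad m\le kd\le\Lambda d,\qquad m\min(d,s)\le2sd,\qquad m\le2d^2.\tag{3}$$

The letters $c,C$ denote positive absolute constants. Put $\ell=2+\log n$, and write $a\lesssim b$ for $a\le\ell^Cb$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator (or Euclidean), Frobenius and nuclear norms. For matrices $X_1,X_2,X_3$, the tensor $T(X_1,X_2,X_3)$ is obtained by evaluating $T$ on their columns.

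## 2. Quadratic Matrix Factorization by Cumulants

### 2.1 Solution Properties

Define the kurtosis matrix $K$ and the skewness Gram matrix $G$ by

$$u^TKu=\sum_e\mathrm{cum}_4(u,u,e,e),\qquad u^TGu=\|L_u\|_F^2,$$

where $e$ runs over any orthonormal basis of $\mathbb R^m$.

**Proposition 1.** *For every model, $H:=K-G$ satisfies*

$$2\lambda P^\perp\preceq H\preceq6\Lambda P^\perp .$$

*Thus $\ker H=\mathcal U$, and every nonzero eigenvalue of $H$ is at least $2$. Moreover, $\|K\|\le8\Lambda$, $\|G\|\le4\Lambda$, and $H':=S+2K-\frac52G$ satisfies $0\preceq H'\preceq12\Lambda P^\perp$.*

*Proof.* For small $u$, Gaussian integration gives

$$\log\mathbb E e^{u^T\psi}=\sum_{j\ge2}\Big(\frac{\operatorname{Tr}A_u^j}{2j}+\frac12b_u^TA_u^{j-2}b_u\Big).$$

By polarization,

$$T(u,v,w)=\operatorname{Tr}(A_uA_vA_w)+b_u^TA_vb_w+b_v^TA_wb_u+b_w^TA_ub_v,\tag{4}$$

$$\mathrm{cum}_4(u,u,v,v)=2\operatorname{Tr}(A_u^2A_v^2)+\operatorname{Tr}\big((A_uA_v)^2\big)+2\|A_ub_v+A_vb_u\|^2+4\langle A_ub_u,A_vb_v\rangle.\tag{5}$$

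Fix $u=(b,a)$, write $A=A_u$, and put

$$\chi_1=\operatorname{Tr}(A^2S),\qquad\chi_2=\sum_j\operatorname{Tr}\big((AA_j)^2\big),\qquad\chi_3=\sum_{j,l}\big(\operatorname{Tr}(AA_jA_l)\big)^2 .$$

Summing over the standard basis gives

$$u^TKu=2b^TSb+4\|a\|^2+2\chi_1+\chi_2,\qquad u^TGu=2b^TSb+2\|a\|^2+\chi_3 .$$

Cauchy–Schwarz gives $|\chi_2|\le\chi_1$. Bessel's inequality for the orthonormal family $A_l/\sqrt2$ gives

$$0\le\chi_3\le2\sum_j\big\|\tfrac12(AA_j+A_jA)\big\|_F^2=\chi_1+\chi_2 .$$

The terms in $b$ cancel in both $H$ and $H'$. Therefore

$$2\|a\|^2+\chi_1\le u^THu\le2\|a\|^2+3\chi_1,\qquad 3\|a\|^2+\chi_1\le u^TH'u\le3\|a\|^2+6\chi_1 .$$

All claims follow from $2(\lambda-1)\|a\|^2\le\chi_1\le2(\Lambda-1)\|a\|^2$. ∎

### 2.2 Algorithm

Split the sample into a fixed number of equal batches. Each estimate below uses its own batch, and $\mathbb E_n$ denotes a batch average.

We center the data exactly by forming *contrasts* $(2x-x'-x'')/\sqrt6$ from disjoint triples. A contrast has mean zero and the same covariance as $x$. Its third and fourth cumulants are those of $x$ multiplied by $1/\sqrt6$ and $1/2$.

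**Step 1: standardization.** Let the columns of $E$ be the orthonormal eigenvectors of the empirical second moment of the contrasts whose eigenvalues exceed $2\sigma^2$. Let $\widehat\Sigma_1$ be the empirical second moment of fresh contrasts multiplied by $E^T$. Put $W=(\widehat\Sigma_1-\sigma^2I)^{-1/2}$. From now on, $z$ denotes a contrast multiplied by $WE^T$.

**Step 2: cumulants.** With $z'$ an independent copy of $z$, set

$$\widehat T=\sqrt6\,\mathbb E_nz^{\otimes3},\qquad\widehat K=2\,\mathbb E_n\big[(\|z\|^2-\|z'\|^2)zz^T\big]-4(\mathbb E_nzz^T)^2 .$$

Let $\widehat L_u$ and $\widehat L'_u$ be the slices of two independent copies of $\widehat T$. Define the symmetric matrix $\widehat G$ by $u^T\widehat Gu=\langle\widehat L_u,\widehat L'_u\rangle$, and put $\widehat H=\widehat K-\widehat G$.

**Step 3: tangent frame.** Choose $F\in\mathbb R^{m\times r}$ with orthonormal columns and $r\le d$, by one of the two rules below.

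**Step 4: quadratic map.** With a fresh copy of $\widehat T$ and the sample mean $\bar x_n$, return

$$\widehat f(t)=\bar x_n+EW^{-1}\widehat\psi(t),\qquad\widehat\psi(t)=Ft+\tfrac12\widehat T(I-FF^T,F,F)[tt^T-I_r].$$

The bracket contracts the last two indices. We regard $\widehat f$ as a map on $\mathbb R^d$ that ignores the last $d-r$ coordinates.

#### 2.2.1 Spectral Rule

Take the eigenvectors of the $d$ smallest eigenvalues of $\widehat H$. If $d$ is unknown, take those with eigenvalue below $1$.

#### 2.2.2 Localized Rule

When $n\approx d^2$ and $s\gg d$, our bounds control $\widehat K$ only on subspaces of dimension about $d$. Each observation supplies such a subspace that nearly contains a tangent vector. If $z$ is a contrast whose first member has latent vector $g$, then $Sg$ is close to the leading eigenspace of $\widehat L_z$. The rule combines these small subspaces in one convex program.

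Its inputs are $d,s,\kappa$ and $\varepsilon\in(0,1)$. For a large absolute constant $C_0$, put

$$\alpha=\Big(\frac{\varepsilon}{\kappa\ell}\Big)^{C_0},\qquad p=\lceil d/\alpha^2\rceil,\qquad\bar\Lambda=\kappa k,\qquad\theta=\alpha^{1/4}\bar\Lambda .$$

If $p\ge m$, use the spectral rule. Otherwise take a fresh copy of $\widehat T$ and a fresh batch $\{z_i\}$. Let $\Pi_i$ project onto the $p$ eigenvectors of $\widehat L_{z_i}$ whose eigenvalues are largest in absolute value. Solve

$$\min_{0\preceq Y\preceq\bar\Lambda I}\operatorname{Tr}Y^3\quad\text{subject to}\quad\Pi_i\big(Y+2\widehat K-\tfrac52\widehat G+\alpha\bar\Lambda I\big)\Pi_i\succeq0\ \text{ for all }i.\tag{6}$$

The solution $\widehat Y$ estimates $S$. Let $F$ consist of its eigenvectors with eigenvalue at least $\theta$, keeping only the leading $d$ if there are more.

### 2.3 Variance Minimization for the Tangent Space

Put $y=\widehat\Sigma_1^{-1/2}E^T(x-\bar x_n)$. On a fresh batch, minimize an empirical variance:

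$$\widehat P\in\arg\min\big\{\operatorname{Var}_n(y^TXy):\ 0\preceq X\preceq I,\ \operatorname{Tr}X=d\big\}.\tag{7}$$

The target is the projector $P_y$ onto the $d$-dimensional space of those $u$ for which $u^Ty$ has no quadratic part in $g$. This is the tangent space in the coordinates $y$.

### 2.4 Complexity Analysis

With the spectral rule, Steps 1–4 take $O(nD^2+nm^3)$ arithmetic operations. Computing all the $\Pi_i$ takes another $O(nm^3)$. Programs (6) and (7) are convex, with one $m\times m$ variable and at most $n+3$ constraints. Our proofs tolerate inverse-polynomial optimization errors, so all the procedures run in polynomial time.

## 3. Recovery Properties

Standardization determines $\psi$ only up to an orthogonal transformation. We identify its coordinates with those of $z$ through the orthogonal polar factor of $WE^TR$. Theorems 1–3 each hold with probability at least $1-1/n$.

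**Theorem 1.** *If $n\ge\ell^C(dm+D)$, then $E$ has $m$ columns and the spectral rule satisfies*

$$\|\widehat H-H\|\lesssim\Lambda\sqrt{\frac{dm}n},\qquad\|FF^T-P\|\lesssim\frac\Lambda\lambda\sqrt{\frac{dm}n},\qquad\mathcal E(\widehat f)\lesssim\frac{\Lambda^3\lambda^{-2}sd^2+Dm}n .$$

*In particular, for every model and every $\varepsilon\in(0,1)$, a sample of size $n\ge\ell^C(d^5+Dm/s)/\varepsilon^2$ determines $d$ and $s$ exactly and gives $\mathcal E(\widehat f)\le\varepsilon^2s$.*

The next theorem is our main result on sample size.

**Theorem 2.** *If*

$$n\ge\Big(d^2+\frac{Dm}s\Big)\Big(\frac{\kappa\ell}\varepsilon\Big)^C,$$

*then the localized rule gives $\mathcal E(\widehat f)\le\varepsilon^2s$. If also $\lambda\ge k/\kappa$, then $\|FF^T-P\|_F^2\le\varepsilon^2d$.*

When $D=m$, the term $Dm/s$ is $O(d^2)$. By (3), one can always take $\kappa=3d^2/(2s)$. Thus, if $s$ is at least $d^2/\mathrm{polylog}(d)$, the bound $\widetilde O(d^2+D)$ holds for every curvature tensor. For the other values of $s$, the parameter $\kappa$ is bounded for most tensors.

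**Proposition 2.** *Let the span of the $A_j$ be a uniformly random $s$-dimensional space of symmetric matrices. With probability at least $1-e^{-d}$, we have $\|S\|\le Cs/d$, and hence $\Lambda/k\le C$.*

For the tangent space alone, no balance condition is needed.

**Theorem 3.** *For every model, if $n\ge\ell^C(dm+D)$, then every solution of (7) satisfies*

$$\|\widehat P-P_y\|_F^2\lesssim\min(d,s)\,\frac{dm}n .$$

The trivial bound on this error is $2\min(d,s)$, so the relative error is small once $n$ exceeds $dm$ by a polylogarithmic factor.

Finally, the order $d^2$ in Theorem 2 is optimal for every $s$.

**Theorem 4.** *Let $d\ge C$, $1\le s\le d(d+1)/2$ and $n\le cd^2$. For every estimator there is a model (1) with $\sigma=0$, $D=m$ and $\Lambda/k\le C$ for which $\mathcal E(\widehat f)\ge s/4$ with probability at least $1/3$.*

## 4. Applications

### 4.1 Selecting the Normal Dimension

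Step 1 returns $d+s$, and the number of eigenvalues of $\widehat H$ above $1$ returns $s$. By Theorem 1, this rule is correct once $n\ge\ell^C(\Lambda^2dm+D)$. The threshold $1$ does not depend on the model. This answers the selection question of [1] under our distributional assumptions.

### 4.2 Tangent Space Estimation

In (1), the range of $U$ consists of the vectors $v\in\operatorname{range}(R)$ for which $v^Tf$ is affine. Equivalently, $R^Tv\in\mathcal U$. Proposition 1 therefore gives the closed formula

$$\operatorname{range}(U)=(R^+)^T\ker(K-G),$$

whose empirical version is the range of $EW^TF$. The theorems measure its error in standardized coordinates. Passing to Euclidean angles can cost a factor equal to the condition number of $R$.

### 4.3 Representation and Generation

For a new noiseless observation,

$$\mathbb E\min_t\big\|\Sigma_x^{-1/2}\big(f(g)-\widehat f(t)\big)\big\|^2\le\mathcal E(\widehat f).$$

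Thus $\widehat f$ is within $\varepsilon^2s$ of the global optimum of the standardized, noiseless population factorization loss. Using the same $g$ in both maps also shows that the standardized laws of $\widehat f(g)$ and $f(g)$ are within Wasserstein distance $\varepsilon\sqrt s$.

## 5. Conclusion

The subspace constraint makes quadratic factorization learnable. It produces an exact cancellation between third and fourth cumulants, with a spectral gap for every curvature tensor. Localizing this cancellation gives the optimal dependence on $d$, up to logarithms, whenever $\kappa$ is bounded.

The results have limitations. They require Gaussian latent coordinates, and a known noise level below the weakest signal direction. The algorithms estimate the generating model and do not compute the exact minimizer of the empirical objective of [1]. The output may contain a linear term in its normal coordinates, and when $r<d$ it may use up to $m-r$ of them. The exponent of $\kappa/\varepsilon$ in Theorem 2 is large, and we report no experiments.

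The main remaining question is whether $\kappa$ can be removed from Theorem 2 for all $s$.

## References

1. Z. Zhai, X. Li. Subspace-constrained quadratic matrix factorization: algorithm and applications. arXiv:2411.04717.
2. Z. Zhai, H. Chen, Q. Sun. Quadratic matrix factorization with applications to manifold learning. arXiv:2301.12965.
3. Z. Zhai, X. Li. Robust subspace-constrained quadratic models for low-dimensional structure learning. arXiv:2605.20300.
4. Z. Zhai, Z. Liang, S. Guo. Shape-adaptive subspace-constrained quadratic matrix factorization. arXiv:2611.11313.
5. G. Paxton, S. Cheon, R. Geelen, S. A. McQuarrie. Fast quadratic manifold learning for nonlinear dimensionality reduction in large-scale systems using Riemannian optimization. arXiv:2605.26039.
6. E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019).
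7. Y. Aizenbud, B. Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.
8. R. P. McDonald. *Nonlinear Factor Analysis*. Psychometric Monographs 15, 1967.
9. S. Chen, J. Li, Y. Li, A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209.
10. J.-F. Cardoso. Source separation using higher order moments. *ICASSP*, 1989.
11. T. F. Móri, V. K. Rohatgi, G. J. Székely. On multivariate skewness and kurtosis. *Theory Probab. Appl.* 38 (1994).
12. N. Loperfido. Singular value decomposition of the third multivariate moment. *Linear Algebra Appl.* 473 (2015).
13. Y. S. Tan, R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. arXiv:1704.01041.
14. A. Anandkumar, R. Ge, M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. *J. Mach. Learn. Res.* 18 (2017).
15. S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
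16. V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection. *NIPS*, 2013.
17. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
19. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

## Appendix A. Auxiliary Lemmas

We use three standard facts.

- **Hypercontractivity** [17]. A polynomial $h$ of degree $j$ in Gaussian variables satisfies $\|h\|_{L^q}\le(q-1)^{j/2}\|h\|_{L^2}$ for $q\ge2$, and $\|h\|_{L^2}\le C^j\|h\|_{L^1}$. Applied to $\|a\|^2$, this shows that a vector $a$ of bounded-degree Gaussian polynomials satisfies $\|a\|\lesssim\|a\|_{L^2}$ with probability at least $1-n^{-20}$.
- **Matrix Bernstein** [18]. Let $X_i$ be independent centered $p\times p'$ matrices of norm at most $b$. Suppose $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $v$. Then $\Pr(\|\sum X_i\|\ge t)\le(p+p')\exp(-t^2/(2v+2bt/3))$. For Gaussian multiples of fixed matrices, the same bound holds with $b=0$.
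- **Concentration on $SO(N)$** [19]. For $N\ge3$, a function that is $1$-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $2e^{-cNt^2}$.

Each probabilistic estimate in Appendices A–D is conditional on the earlier batches and fails with probability $O(n^{-5})$. We use $O(n)$ such estimates. Throughout, $n\ge\ell^C(d^2+D)$.

For a random vector $a$, put $[a]=\|\mathbb Eaa^T\|^{1/2}$.

**Lemma 1.** *Let $a,a'$ be vectors of bounded-degree Gaussian polynomials, of dimensions at most $n^2$. Then*

$$\|(\mathbb E_n-\mathbb E)\,aa'^T\|\lesssim\frac{[a]\,\|a'\|_{L^2}+[a']\,\|a\|_{L^2}}{\sqrt n}+\frac{\|a\|_{L^2}\|a'\|_{L^2}}n .$$

*Proof.* Truncate at $\|a\|\|a'\|\le\ell^C\|a\|_{L^2}\|a'\|_{L^2}$. With high probability no sample is changed, and the mean changes by at most $Cn^{-10}\|a\|_{L^2}\|a'\|_{L^2}$. For unit $u$, Cauchy–Schwarz and hypercontractivity give $\mathbb E\|a'\|^2(u^Ta)^2\le C\|a'\|_{L^2}^2[a]^2$. The same holds with $a$ and $a'$ exchanged. Now apply matrix Bernstein. ∎

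**Lemma 2.** *The matrix $E$ has $m$ columns. Put $R_1=E^TR$, $\Gamma=\sigma^2R_1^{-1}R_1^{-T}$ and $B=WR_1$. Then*

$$\|\Gamma\|\le\tfrac13,\qquad\|(I-EE^T)R\|\lesssim\sigma\sqrt{D/n},\qquad\|B^TB-I\|\lesssim\sqrt{m/n}.$$

*Proof.* By Lemma 1, the first empirical second moment satisfies $(1-\delta_0)\Sigma_x\preceq\widehat\Sigma\preceq(1+\delta_0)\Sigma_x$, where $\delta_0\lesssim\sqrt{D/n}$ and $\delta_0\le1/9$. For $\sigma=0$ only the last claim needs proof, so suppose first that $\sigma>0$.

The matrix $\Sigma_x$ has $m$ eigenvalues at least $5\sigma^2$, and the others equal $\sigma^2$. So $E$ has $m$ columns, and $R_1R_1^T+\sigma^2I=E^T\Sigma_xE\succeq4\sigma^2I$. This bounds $\Gamma$.

Let $E_\perp$ complete $E$ to an orthogonal matrix. Since $E_\perp^T\widehat\Sigma E=0$, we have $E_\perp^TR=E_\perp^T(\Sigma_x-\widehat\Sigma)ER_1^{-T}$. Its norm is at most

$$\delta_0\,\|\Sigma_x^{1/2}E_\perp\|\,\|I+\Gamma\|^{1/2}\le2\delta_0\sigma .$$

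Finally, $(B^TB)^{-1}=R_1^{-1}\widehat\Sigma_1R_1^{-T}-\Gamma$ has mean $I$, and Lemma 1 bounds its deviation. ∎

The later steps are orthogonally equivariant. We may therefore assume that $B$ is symmetric and $\delta:=\|B-I\|\lesssim\sqrt{m/n}$. Then

$$z=B(2\psi-\psi'-\psi'')/\sqrt6+\text{independent centered Gaussian noise},$$

and $\Sigma_z:=\operatorname{Cov}z\preceq2I$. The noise does not affect cumulants of order three or four. In particular,

$$\widetilde L_u:=\mathbb E\widehat L_u=BL_{Bu}B.$$

**Lemma 3.** *For every unit vector $u$, orthonormal basis $\{e\}$ and symmetric matrix $M$,*

$$\sum_e|\mathrm{cum}_4(u,u,e,e)|\le C\sqrt{\Lambda d},\qquad\operatorname{Var}(z^TMz)\le C\Lambda\|M\|_F^2 .$$

*Proof.* Every orthonormal basis satisfies $\sum_eA_e^2=S$ and $\sum_eb_eb_e^T=I_d$. The sum of the first three terms of (5) is bounded in absolute value by

$$w_{uv}=3\operatorname{Tr}(A_u^2A_v^2)+4\|A_ub_v\|^2+4\|A_vb_u\|^2,$$

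and $\sum_ew_{ue}\le8\Lambda$. For $h\in\mathbb R^d$, the inequality $|\langle h,A_eb_e\rangle|\le\|A_eh\|\|b_e\|$ gives

$$\sum_e|\langle h,A_eb_e\rangle|\le\sqrt{\Lambda d}\,\|h\|,\qquad\sum_e\langle h,A_eb_e\rangle^2\le\Lambda\|h\|^2 .$$

The first claim follows by taking $h=A_ub_u$ and using $\Lambda\le3d$.

For the second, diagonalize $BMB=\sum_e\mu_eee^T$. The symmetric nonnegative matrix $(w_{ee'})$ has row sums at most $8\Lambda$, and hence norm at most $8\Lambda$. Therefore

$$\sum_{e,e'}\mu_e\mu_{e'}\mathrm{cum}_4(e,e,e',e')\le8\Lambda\|\mu\|^2+4\Big\|\sum_e\mu_eA_eb_e\Big\|^2\le12\Lambda\|\mu\|^2 .$$

The variance equals half the left side plus $2\operatorname{Tr}((M\Sigma_z)^2)$. ∎

**Lemma 4.** *Let $\Pi$ be a projector of rank $p\in[d,m]$, independent of the batches used for $\widehat K$ and $\widehat G$. If $n\ge dp$, then*

$$\|\Pi(\widehat K-K)\Pi\|+\|\Pi(\widehat G-G)\Pi\|\lesssim\Lambda\sqrt{dp/n}.$$

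*Proof.* Let $\widetilde K$ and $\widetilde G$ be defined from $B\psi$ as $K$ and $G$ are from $\psi$. Since $u^T\widetilde Gu=\|BL_{Bu}B\|_F^2$, we have $\|\widetilde G-G\|\le C\delta\Lambda$. In an eigenbasis $Be=\beta_ee$,

$$u^T\widetilde Ku=(Bu)^TK(Bu)+\sum_e(\beta_e^2-1)\,\mathrm{cum}_4(Bu,Bu,e,e).$$

Lemma 3 then gives $\|\widetilde K-K\|\le C\delta\sqrt{\Lambda d}$. By (3), both biases are $\lesssim\Lambda d/\sqrt n$.

*The matrix $\widehat K$.* We have $\widetilde K=2\operatorname{Cov}(\|z\|^2,zz^T)-4\Sigma_z^2$. Apply Lemma 1 with $a=(\|z\|^2-\|z'\|^2)\Pi z$ and $a'=\Pi z$. Lemma 3 and hypercontractivity give $[a]\le C\sqrt{\Lambda m}\le C\Lambda\sqrt d$, and $\|a\|_{L^2}\le\sqrt p\,[a]$. The resulting error is $\lesssim\Lambda\sqrt{dp/n}$. The error in $\Sigma_z^2$ is $\lesssim\sqrt{m/n}$, which is smaller.

*The matrix $\widehat G$.* We first show that, uniformly over unit $u\in\operatorname{range}\Pi$, a fresh $z$ satisfies

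$$\mathbb E_z(z^TM_uz)^2\lesssim\Lambda^2d\qquad\text{for }M_u=\widetilde L_u\text{ and for }M_u=\widehat L_u.\tag{8}$$

Since $|z^TMz|\le\|z\|\|Mz\|$, hypercontractivity gives $[z\otimes z]\le C\sqrt m$. Lemma 1 with $a=z\otimes z$ and $a'=z$ gives

$$\sup_{\|u\|=1}\|\widehat L_u-\widetilde L_u\|_F\lesssim m/\sqrt n\le\Lambda .$$

So $\|M_u\|_F\lesssim\Lambda$. By Lemma 3, the variance of $z^TM_uz$ is $\lesssim\Lambda^3\le3\Lambda^2d$.

Its mean is $\operatorname{Tr}(M_u\Sigma_z)$. By Lemma 3,

$$|\operatorname{Tr}(\widetilde L_u\Sigma_z)|=\sqrt6\,|\operatorname{Cov}(u^Tz,z^T\Sigma_zz)|\le C\sqrt{\Lambda m}\le C\Lambda\sqrt d .$$

Lemma 1 with $a=\Pi z$ and $a'=z^T\Sigma_zz$ bounds $\operatorname{Tr}((\widehat L_u-\widetilde L_u)\Sigma_z)$ uniformly by $\ell^Cm\sqrt{p/n}\lesssim\Lambda\sqrt d$. This proves (8).

Now write

$$\langle\widehat L_u,\widehat L'_v\rangle-\langle\widetilde L_u,\widetilde L_v\rangle=\langle\widehat L_u,\widehat L'_v-\widetilde L_v\rangle+\langle\widetilde L_v,\widehat L_u-\widetilde L_u\rangle .$$

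Up to exchanging $u$ and $v$, each term has the form $\sqrt6(\mathbb E_n-\mathbb E)[(z^TM_uz)(v^Tz)]$, with $M$ independent of the batch being averaged. Apply Lemma 1 with $a'=\Pi z$ and with $a\in\operatorname{range}\Pi$ defined by $u^Ta=z^TM_uz$. By (8), the error is $\lesssim\Lambda\sqrt{dp/n}$. ∎

**Lemma 5.** *Let $F_0\in\mathbb R^{m\times r}$ have orthonormal columns in $\mathcal U$. Put $\omega=\|F-F_0\|_F^2$ and $\nu=\operatorname{Tr}\big((I+S)(P-F_0F_0^T)\big)$. Then Step 4 gives*

$$\mathcal E(\widehat f)\lesssim\Lambda\omega+\nu+\frac{sd^2+Dm}n .$$

*Moreover, $F_0$ can be chosen so that $\omega\le2\|P^\perp F\|_F^2$.*

*Proof.* For the last claim, take a polar factor of $PF$ with range in $\mathcal U$, and apply $1-\cos\phi\le\sin^2\phi$ to the principal angles.

Put $t=F_0^Tg$, $Q=I-FF^T$ and $Q_0=I-F_0F_0^T$. Define

$$\psi_0(t)=F_0t+\tfrac12T(Q_0,F_0,F_0)[tt^T-I].$$

By (4), $\psi_0$ is obtained from $\psi$ by projecting $g$ onto $\operatorname{range}F_0$ and compressing each $A_j$ to that range. Hence

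$$\mathbb E\|\psi-\psi_0\|^2\le d-r+\sum_j\|Q_0A_j\|_F^2=\nu .$$

By orthogonality of Hermite polynomials,

$$\mathbb E_g\|\widehat\psi-\psi_0\|^2=\omega+\tfrac12\|\widehat T(Q,F,F)-T(Q_0,F_0,F_0)\|_F^2 .$$

The tensor $\widehat T(Q,F,F)$ has mean $T(BQ,BF,BF)$. By hypercontractivity, its squared deviation is

$$\lesssim n^{-1}\,\mathbb E\|Qz\|^2\|F^Tz\|^4\lesssim(m-r)d^2/n\le sd^2/n+\nu .$$

Next replace the three arguments of the mean one at a time. We use

$$\|T(I,X,I)\|_F^2=\operatorname{Tr}(X^TGX)\le4\Lambda\|X\|_F^2,\qquad\|T(X,F_0,F_0)\|_F^2\le2\|P^\perp X\|_F^2 .$$

Replacing the last two arguments by $F_0$ costs $C\Lambda(\omega+\delta^2d)$ in squared norm. Replacing the first by $Q_0$ then costs $C(\omega+\delta^2s)$. By (3), $\delta^2m\le\delta^2\Lambda d\lesssim sd^2/n$. Consequently,

$$\mathbb E_g\|B^{-1}\widehat\psi-\psi\|^2\lesssim\Lambda\omega+\nu+sd^2/n .$$

Finally,

$$\widehat f(t)-f(g)=(\bar x_n-\bar x)+EE^TR(B^{-1}\widehat\psi-\psi)-(I-EE^T)R\psi .$$

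Multiply by $\Sigma_x^{-1/2}$. The first term has squared norm $\lesssim D/n$. By Lemma 2, the third has expected squared norm $\lesssim Dm/n$, and $\|\Sigma_x^{-1/2}EE^TR\|\le2$. ∎

## Appendix B. Proof of Theorem 1

Lemma 4 with $\Pi=I$ gives the first bound. The Davis–Kahan theorem and the gap $2\lambda$ in Proposition 1 give the second.

Apply Lemma 5 with $r=d$, so that $\nu=0$. The matrix $P^\perp F$ has rank at most $\min(d,s)$. By (3),

$$\omega\le2\min(d,s)\|FF^T-P\|^2\lesssim(\Lambda/\lambda)^2sd^2/n,$$

which gives the third bound.

If $n\ge\ell^C\Lambda^2dm$, then $\|\widehat H-H\|<1$, so exactly $d$ eigenvalues of $\widehat H$ lie below $1$. The final statement follows from $\lambda\ge1$, $\Lambda\le3d$ and $m\le2d^2$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 6.** *Let $d\le p<m$ and $n\ge dp$. Let $z$ be a standardized contrast independent of $\widehat T$, and let $g$ be the latent vector of its first member. If $\Pi$ projects onto the $p$ eigenvectors of $\widehat L_z$ with largest absolute eigenvalues, then*

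$$\|(I-\Pi)Sg\|\lesssim\Delta:=\Lambda d/\sqrt p .$$

*Proof.* We first record three consequences of (3) and the hypotheses:

$$\sqrt m\le\Delta,\qquad m\sqrt{d/n}\le\Delta,\qquad\delta\Lambda\sqrt d\lesssim\Delta.\tag{9}$$

*An approximate identity.* By (4),

$$L_g\psi(g)=\Big(\sum_jq_jA_jg,\ (g^TA_jg)_{j\le s}\Big).$$

The second block has expected squared norm $4s+\sum_j(\operatorname{Tr}A_j)^2\le4s+2d$.

By Wick's formula, the first block is $Sg$ plus a vector of Hermite polynomials of degree three. The $i$th coordinate of this vector has, before symmetrization, the coefficient tensor $\frac12\sum_jA_j\otimes A_je_i$. This tensor has squared norm $S_{ii}/2$, so the coordinate has variance at most $3!\,S_{ii}/2$. Summing over $i$ gives

$$\mathbb E\|L_g\psi(g)-Sg\|^2\le10m.\tag{10}$$

*Passing to the data.* Write $Bz=\sqrt{2/3}\,B^2\psi(g)+\zeta$, where $\zeta$ is centered, independent of $g$, and has covariance at most $CI$. Since $T$ is symmetric,

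$$\widetilde L_zB^{-1}g=BL_gBz=\sqrt{2/3}\,BL_g\psi+\sqrt{2/3}\,BL_g(B^2-I)\psi+BL_g\zeta .$$

We bound the three terms in turn.

- By (9) and (10), the first is within $\ell^C\Delta$ of $\sqrt{2/3}\,Sg$.
- We have $\sum_{i\le d}L_{e_i}^2\preceq\sum_eL_e^2=G$, so the Gaussian series bound gives $\|L_g\|\lesssim\sqrt\Lambda$. The second term is therefore $\lesssim\delta\sqrt{\Lambda m}\lesssim m\sqrt{d/n}\le\Delta$.
- The third is $\lesssim\sqrt m\le\Delta$, because $\mathbb E\|L_g\zeta\|^2\le C\,\mathbb E\|L_g\|_F^2=4Cs$.

Conditionally on $z$, Lemma 1 gives $\|\widehat L_z-\widetilde L_z\|\lesssim\|z\|\sqrt{m/n}\lesssim m/\sqrt n$. Together with $\|B^{-1}g\|\lesssim\sqrt d$, these bounds yield

$$\big\|\widehat L_zB^{-1}g-\sqrt{2/3}\,Sg\big\|\lesssim\Delta.\tag{11}$$

*Truncation.* We have $\mathbb E\|\widetilde L_z\|_F^2=\operatorname{Tr}(\widetilde G\Sigma_z)\le C\Lambda m$. By Weyl's inequality for singular values,

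$$\|(I-\Pi)\widehat L_z\|\le\frac{\|\widetilde L_z\|_F}{\sqrt p}+\|\widehat L_z-\widetilde L_z\|\lesssim\frac{\Delta}{\sqrt d}.$$

Applying $I-\Pi$ in (11) finishes the proof. ∎

*Proof of Theorem 2.* If $p\ge m$, then $k\le2m/d\le4/\alpha^2$, so $\Lambda\le4\kappa/\alpha^2$. Both claims then follow from Theorem 1.

Assume $p<m$. Then $k\ge\alpha^{-2}$ and $kd\le3s$. We take the exponent $C$ in the theorem large compared with $C_0$. The exponents hidden in $\lesssim$ do not depend on $C_0$.

**Step 1: $S$ is feasible.** By Lemma 4, on the range of every $\Pi_i$, the matrix $2\widehat K-\frac52\widehat G$ is within $\alpha\bar\Lambda/2$ of $2K-\frac52G=H'-S$. Since $H'\succeq0$, the matrix $S$ is feasible for (6). Hence $\operatorname{Tr}\widehat Y^3\le\operatorname{Tr}S^3$. Feasibility of $\widehat Y$ gives

$$v^T(\widehat Y-S)v\ge-v^TH'v-2\alpha\bar\Lambda\|v\|^2\qquad(v\in\operatorname{range}\Pi_i).\tag{12}$$

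**Step 2: testing against tangent vectors.** Put $\gamma_i=Sg_i$ and $v_i=\Pi_i\gamma_i$. Then $\|\gamma_i\|\lesssim\Lambda\sqrt d$, and Lemma 6 gives $\|\gamma_i-v_i\|\lesssim\alpha\Lambda\sqrt d$.

Since $H'\gamma_i=0$, we have $v_i^TH'v_i\lesssim\alpha^2\Lambda^3d$. Using (12) and $\|\widehat Y-S\|\le\bar\Lambda$, we obtain

$$\gamma_i^T(S-\widehat Y)\gamma_i\lesssim\alpha\bar\Lambda^3d .$$

Average over $i$. Lemma 1 gives $\|\mathbb E_ngg^T-I_d\|\le\alpha$, so $\|\mathbb E_n\gamma\gamma^T-S^2\|_*\le\alpha\Lambda^2d$. Thus $\langle S^2,S-\widehat Y\rangle\lesssim\alpha\bar\Lambda^3d$.

**Step 3: comparing eigenvectors.** Let $(y_a,u_a)$ be the eigenpairs of $\widehat Y$ in decreasing order. Let $(s_b,w_b)$ be those of $S$, with each $w_b$ in $\mathcal U$ or $\mathcal U^\perp$. The matrix $\pi_{ab}=\langle u_a,w_b\rangle^2$ is doubly stochastic. By Steps 1 and 2,

$$\beta:=\sum_{a,b}\pi_{ab}(y_a-s_b)^2(y_a+2s_b)=\operatorname{Tr}\widehat Y^3-\operatorname{Tr}S^3+3\langle S^2,S-\widehat Y\rangle\lesssim\alpha\bar\Lambda^3d .$$

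Every term of the sum is nonnegative. The terms with $a\le r$ and $w_b\in\mathcal U^\perp$ give $\theta^3\|P^\perp F\|_F^2\le\beta$. We can therefore choose $F_0$ in Lemma 5 with

$$\omega\lesssim\alpha^{1/4}d .$$

If $r=d$, then $\nu=0$. Otherwise $y_a<\theta$ for all $a>r$. For such $a$ and for $s_b>2\theta$, we have $(y_a-s_b)^2(y_a+2s_b)\ge2\theta^2s_b$. Since $S$ has rank at most $d$,

$$\operatorname{Tr}\big(S(I-FF^T)\big)=\sum_{a>r}\sum_b\pi_{ab}s_b\le2\theta d+\frac{\beta}{2\theta^2}\lesssim\alpha^{1/4}\bar\Lambda d .$$

Using $\|FF^T-F_0F_0^T\|_F^2\le4\omega$ and $d\le\alpha^2\bar\Lambda d$, we get

$$\nu\le d+2\operatorname{Tr}\big(S(I-FF^T)\big)+8\Lambda\omega\lesssim\alpha^{1/4}\bar\Lambda d .$$

**Step 4: conclusion.** Since $\bar\Lambda d\le3\kappa s$, Lemma 5 gives

$$\mathcal E(\widehat f)\lesssim\alpha^{1/4}\kappa s+(sd^2+Dm)/n .$$

If $\lambda\ge k/\kappa$, then $d-r\le\nu/\lambda$ gives

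$$\|FF^T-P\|_F^2\le8\omega+2\nu/\lambda\lesssim\alpha^{1/4}\kappa^2d .$$

Choosing $C_0$ and then $C$ large proves both claims. ∎

## Appendix D. Proof of Theorem 3

**The population gradient.** Write $R_1^{-1}E^T(x-\bar x)=\psi+\zeta$, where $\zeta=(\zeta_1,\zeta_2)\sim\mathcal N(0,\Gamma)$ is independent of $g$. Let $y_0$ be an exactly whitened version of this vector. Let $\mathcal U_0$ be the space of $u$ for which $u^Ty_0$ has no quadratic part. These functionals are spanned by the coordinates of

$$\widetilde g=(I+\Gamma_{11})^{-1/2}(g+\zeta_1)\sim\mathcal N(0,I_d).$$

Put $M_0=\operatorname{Cov}(\|\widetilde g\|^2,y_0y_0^T)$. Decompose $u=u_1+u_2$ along $\mathcal U_0\oplus\mathcal U_0^\perp$, and write

$$u^Ty_0=b^T(g+\zeta_1)+a^T(q+\zeta_2),\qquad A=\sum_ja_jA_j .$$

The vector $a$ depends only on $u_2$. The quantity $\|u_2\|^2$ is the residual variance of $u^Ty_0$ after linear regression on $\widetilde g$. Hence $\|a\|^2\le\|u_2\|^2\le\frac43\|a\|^2$.

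Formula (4) holds for any centered quadratic polynomials in standard Gaussian variables. Apply it in the variables $(g,\xi)$. The projector onto the directions of $\widetilde g$ has $g$-block $(I+\Gamma_{11})^{-1}\succeq\frac34I$, so

$$u^TM_0u=2\|u_1\|^2+2\operatorname{Tr}\big((I+\Gamma_{11})^{-1}A^2\big).$$

Thus $M_0$ is block diagonal. It equals $2I$ on $\mathcal U_0$ and lies between $\frac94I$ and $4I$ on $\mathcal U_0^\perp$.

**The empirical gradient.** After an orthogonal change of coordinates, $y=B'(y_0-\mu)$, with $B'$ symmetric and $\|B'-I\|+\|\mu\|\le\delta'\lesssim\sqrt{m/n}$. The range of $P_y$ is $B'^{-1}\mathcal U_0$. Hence

$$h:=y^TP_yy=(\widetilde g-\mu_1)^TB_0(\widetilde g-\mu_1),\qquad\|B_0-I\|+\|\mu_1\|\le C\delta' .$$

For unit $u$, write $u^Ty=\varphi+\varphi_0$, with $\varphi$ centered and $\varphi_0$ a constant of size at most $C\delta'$. By (4) and $\operatorname{Var}h\le Cd$,

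$$\operatorname{Cov}\big(h,(u^Ty)^2\big)=\operatorname{Cov}(h,\varphi^2)+2\varphi_0\operatorname{Cov}(h,\varphi)=u^TM_0u+O(\delta'\sqrt d).$$

Apply Lemma 1 with $a=(h-\mathbb Eh)y$ and $a'=y$, and note that $|\mathbb E_nh-\mathbb Eh|\lesssim\sqrt{d/n}$. This shows that the empirical covariance $\widehat M=\operatorname{Cov}_n(h,yy^T)$ is within $\ell^C\sqrt{dm/n}$ of $M_0$.

Conjugating $M_0$ by a rotation within $C\delta'$ of the identity, we obtain a matrix $M_1$ with $\|\widehat M-M_1\|\le\eta\lesssim\sqrt{dm/n}$. It equals $2I$ on $\operatorname{range}P_y$ and is at least $\frac94I$ on the orthogonal complement.

**Convexity.** The objective in (7) is convex, with gradient $2\widehat M$ at the feasible point $P_y$. Therefore $\langle\widehat M,\widehat P-P_y\rangle\le0$. Put

$$t=\operatorname{Tr}\big(\widehat P(I-P_y)\big)=\operatorname{Tr}\big(P_y(I-\widehat P)\big)\le\min(d,s).$$

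Then $\|\widehat P-P_y\|_F^2\le2t$ and $\langle M_1,\widehat P-P_y\rangle\ge t/4$.

Each diagonal block of $\widehat P-P_y$ is semidefinite and has nuclear norm $t$. Each off-diagonal block has rank at most $\min(d,s)$ and squared Frobenius norm at most $t$. Consequently,

$$t/4\le\eta\|\widehat P-P_y\|_*\le4\eta\sqrt{t\min(d,s)},$$

so $t\le256\,\eta^2\min(d,s)$. ∎

## Appendix E. Proof of Proposition 2

Put $N=d(d+1)/2$. If $s=N$, then $S=(d+1)I=(2s/d)I$. Otherwise $N\ge3$, and we may take the $A_j/\sqrt2$ to be the first $s$ columns of a Haar matrix in $SO(N)$.

For a unit $v\in\mathbb R^d$, the function $h_v=(\sum_j\|A_jv\|^2)^{1/2}$ is $\sqrt2$-Lipschitz in this matrix. By symmetry, $\mathbb Eh_v^2=2s/d$. Concentration gives $h_v\le\sqrt{2s/d}+C/\sqrt d$ simultaneously on a $\frac12$-net of at most $5^d$ unit vectors, with probability at least $1-e^{-d}$. Since $h_v=\|S^{1/2}v\|$, the norm $\|S^{1/2}\|$ is at most twice the maximum over the net. ∎

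## Appendix F. Proof of Theorem 4

Take $f=\psi$, which has the form (1). Choose the frame $(A_j/\sqrt2)$ uniformly at random, independently of $g_1,\dots,g_n$.

Let $\mathcal D$ be the span of the matrices $g_ig_i^T-I$, and decompose $A_j=A_j^\parallel+A_j^\perp$ along $\mathcal D\oplus\mathcal D^\perp$. Let $Q$ be a Haar rotation of $\mathcal D^\perp$, drawn independently of the frame, and put $A'_j=A_j^\parallel+QA_j^\perp$.

The pairs $((A_j),(g_i))$ and $((A'_j),(g_i))$ have the same law, and the two models $f$ and $f'$ produce identical data. Their squared distance is

$$\rho^2=\min_O\mathbb E\|f'(Og)-f(g)\|^2=\min_O\big(\|O-I\|_F^2+2s-X(O)\big),\qquad X(O)=\sum_j\langle A'_j,OA_jO^T\rangle .$$

We show that $\rho^2\ge s$ with probability at least $0.95$.

Since $\mathbb E\sum_j\|A_j^\parallel\|_F^2\le2sn/N$, Markov's inequality and Cauchy–Schwarz bound the contribution of the $A_j^\parallel$ to $X(O)$ by $20s\sqrt{n/N}\le s/4$. This holds for all $O$ at once, with probability at least $0.99$.

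For fixed $O$, the remaining contribution is a linear function of $Q$ with mean zero and Lipschitz constant at most $2\sqrt s$. As $\dim\mathcal D^\perp\ge N/2$, it exceeds $s/4$ with probability at most $2e^{-cNs}$. Let $s_0$ be a large absolute constant.

- **Case $s\ge s_0$.** Take a $\frac18$-net of $O(d)$ in operator norm, with at most $e^{Cd^2}$ elements. The function $X$ is $4s$-Lipschitz in that norm. A union bound gives $X(O)\le s$ for all $O$, so $\rho^2\ge s$.
- **Case $s<s_0$.** We have $X(I)\le s/2$ with probability at least $0.98$. Only those $O$ with $\|O-I\|_F^2\le s$ need to be considered. For them, Proposition 2 gives $\sum_j\|OA_jO^T-A_j\|_F^2\le4\|S\|s\le Cs^2/d$. For large $d$ this implies $|X(O)-X(I)|\le s/2$, and again $\rho^2\ge s$.

By Proposition 2, with probability at least $0.9$ we have $\rho^2\ge s$ and both models satisfy $\Lambda/k\le C$. On this event, the triangle inequality forces $\mathcal E(\widehat f)\ge s/4$ for at least one of the two models. By equality in law, with probability at least $0.45$ the model $f$ satisfies $\Lambda/k\le C$ and the error is at least $s/4$. Some fixed frame therefore has the required property. ∎
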